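# The limits of strong control for one-sided sign-flipping tests in fMRI group analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In [Keller, 2010], the maxT and maximum cluster size tests are shown to have strong control of the family-wise error rate under subset pivotality, and permutations are advocated for computing their thresholds. We determine how far this guarantee extends to one-sided null hypotheses, when the $t$-statistic is calibrated by flipping the signs of the $n$ subjects at a fixed level $\alpha<1/2$.

Consider the maxT test on $d$ voxels, with noise whose law is invariant under rotations of the subjects. As $n\to\infty$, the worst-case error rate tends to $\alpha$ if $\log d\le(\frac12-\epsilon)\,n\log n$, and to one if $\log d\ge(\frac12+\epsilon)\,n\log n$. For i.i.d. Gaussian subjects with arbitrary spatial covariance, the first statement holds, and the second holds with $1+\epsilon$ in place of $\frac12+\epsilon$. The counterexample is built from the four-corner Cantor set.

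For the cluster size test with cluster-forming threshold $\sqrt n+z$, the worst-case error rate over all search volumes tends to $\min\{1,\alpha/\Phi(-z)\}$. This limit is the same for Gaussian noise and for arbitrary sign-symmetric noise.

## 1 Introduction

### 1.1 Context and objectives

To detect activations in a group of subjects, one tests at each voxel $k$ the hypothesis that the mean effect satisfies $\mu_k\le0$. This approach is reviewed in [Keller, 2010, Sections 2.3.3 and 2.4], where permutation calibration is recommended for its exactness under weak assumptions. Appendix A of that thesis proves that the maxT and maximum cluster size tests have strong control of the family-wise error rate (FWER) under subset pivotality, for thresholds taken from the global null distribution.

These two facts do not automatically combine. A deactivated voxel satisfies the one-sided null hypothesis, but its data are not symmetric about zero. One might expect this to make the test conservative, since a negative mean lowers the observed $t$-statistic. However, it also changes the sign-flipped statistics, and may lower them more. Our objective is to find out when this happens.

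### 1.2 Organization and main contributions

- Section 2 defines the tests and reviews the existing guarantees.
- Section 3 concerns the maxT test. Its error rate can be arbitrarily close to one for i.i.d. Gaussian subjects. We bound the number of voxels that this requires, with a sharp leading constant for $\log d$ under rotation-invariant noise.
- Section 4 concerns the cluster size test. We give finite-sample bounds, and the exact limit of the worst-case error rate.
- Section 5 lists the questions left open. The longer proofs are in the appendices.

## 2 One-sided inference by sign flipping

### 2.1 Observation model

The effects of the $n$ subjects at voxel $k=1,\dots,d$ form a vector
$$y_k=\mu_k\mathbf 1+\varepsilon_k\in\mathbb R^n .$$
We assume that almost surely no $y_k$ and no $\varepsilon_k$ is zero. Let $E$ be the $n\times d$ matrix with columns $\varepsilon_k$, and write $D_s=\mathrm{diag}(s)$ for $s\in\{-1,1\}^n$. We consider three increasingly restrictive assumptions.

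- **N1 (Sign symmetry).** $D_sE$ has the law of $E$ for every $s$.
- **N2 (Rotation invariance).** $OE$ has the law of $E$ for every orthogonal matrix $O$.
- **N3 (Gaussian subjects).** The rows of $E$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is arbitrary and possibly singular.

Voxel $k$ is *null* if $\mu_k\le0$. The level $\alpha\in(0,1/2)$ is fixed throughout.

### 2.2 Statistical calibration

The one-sample $t$-statistic of a sign-flipped vector is a function of an angle:
$$t(D_sy)=\sqrt{n-1}\,\cot\angle(y,s)\in[-\infty,+\infty].$$

**The maxT test.** Put $A(s)=\min_k\angle(y_k,s)$. Voxel $k$ is rejected if the proportion of sign vectors with $A(s)\le\angle(y_k,\mathbf 1)$ is at most $\alpha$. An error occurs if a null voxel is rejected. We write $W_j(n,d)$ for the supremum of the error probability over all means and all noise laws satisfying N$j$, with at most $d$ voxels.

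**The cluster size test.** The voxels form a finite subset of $\mathbb Z^3$, and a deterministic cluster-forming threshold $u>0$ is given. Let $L(s)$ be the size of the largest connected component of $\{k:t(D_sy_k)>u\}$. An observed cluster $C$ is rejected if the proportion of sign vectors with $L(s)\ge\sharp C$ is at most $\alpha$. An error occurs if a rejected cluster contains only null voxels. We write $W_j^{\rm cl}(n,u)$ for the supremum of the error probability under N$j$, over all search volumes, means and noise laws.

In both tests, an error remains an error when the voxels with positive mean are deleted, since deletion can only lower the flipped maxima. When proving upper bounds we may therefore assume that all voxels are null.

### 2.3 Existing guarantees and their limits

Since $t(y_k)\le t(\varepsilon_k)$ at null voxels, thresholds computed from the true law of the noise give strong control. Our results thus do not contradict the propositions in [Keller, 2010, Appendix A]. Sign flipping also gives strong control when every null mean is exactly zero [Holmes et al., 1996; Romano and Wolf, 2005]. See [Westfall and Young, 1993] for the general method, and [Hemerik, 2026] for a recent account.

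One-sided hypotheses can be handled by monotonicity for statistics such as the unstudentized mean [Caughey et al., 2023; Zinovev, 2026]. The $t$-statistic is not monotone in the individual observations. For studentized statistics, the normal and bootstrap approximations in [Fan et al., 2007] and [Chernozhukov et al., 2019] allow $\log d$ to grow like a power of $n$ smaller than one, under moment conditions. We know of no earlier determination of the range of validity of the two tests above for one-sided hypotheses.

We borrow three tools: the projection theorem of [Besicovitch, 1939], the concentration argument of [Schechtman, 1989], and the mixing argument of [Alon and Chung, 1988].

## 3 Voxel-level inference

### 3.1 Worst-case error rate

**Theorem 1 (Limits of the maxT test).** *In (i)–(iii), let $n\to\infty$ and $d=d_n$.*

*(i) If $d^{2/n}=o(n/\log n)$, then $W_2(n,d)\to\alpha$ and $W_3(n,d)\to\alpha$.*

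*(ii) If $d^{2/n}/n\to\infty$, then $W_2(n,d)\to1$.*

*(iii) If $d^{1/n}/n\to\infty$, then $W_3(n,d)\to1$.*

*(iv) For every fixed $n$ with $2^{1-n}\le\alpha$, we have $W_3(n,d)\to1$ as $d\to\infty$.*

Under N2, the transition therefore occurs at $\log d\sim\frac12n\log n$. At level $5\%$, part (iv) applies to every group of six or more subjects. Part (i) is proved in Appendix A, and the other parts in Section 3.2.

Under sign symmetry alone, far fewer voxels suffice to break the test.

**Proposition 2.** *If $n\to\infty$ and $d\le1.8^n$, then $W_1(n,d)\to\alpha$. On the other hand, whenever $2^{1-n}\le\alpha$,*
$$W_1(n,d)\ge1-(1-2^{-n})^d .$$

**Proof.** The first assertion is proved in Appendix A. For the second, let the entries of $E$ be independent uniform signs, and take $\mu_k=-1/2$. With the stated probability, some $\varepsilon_k$ equals $\mathbf 1$, and then $A(\mathbf 1)=0$. All observations lie in $\{1/2,-3/2\}$, so $A(s)>0$ for $s\ne\pm\mathbf 1$. This voxel is therefore rejected. $\square$

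For $15$ subjects and $43\,367$ voxels, the dimensions used in [Keller, 2010, Section 3.4], this lower bound exceeds $0.73$.

### 3.2 A Gaussian counterexample

We want some $y_k$ to point almost exactly along $\mathbf 1$, and none to point along the other sign vectors. This calls for a set that meets every line of one special family, but almost no line in general.

Let $\mathcal C=\{\sum_{i\ge1}x_i4^{-i}:x_i\in\{0,1\}\}\subset[0,1/3]$. The four-corner set $\mathcal C\times\mathcal C$ has Lebesgue-null projection in almost every direction [Besicovitch, 1939]; an elementary proof is given in [Peres et al., 2003]. Hence
$$\Pi(m)=\{j+(1+m)x+2x':\ j\in\mathbb Z,\ x,x'\in\mathcal C\}$$
is null for almost every $m$. Yet $\Pi(0)=\mathbb R$, because the base-4 expansion writes every real number as $\xi=j+x+2x'$. Fix one such representation for each $\xi$, and put $F(\xi)=x$. For $w\in\mathbb R^2$, define
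$$h(w)=|w_2|\,F(w_1/w_2)\quad\text{if }w_2\ne0,\qquad h(w)=0\quad\text{otherwise}.$$
Note that $0\le h(w)\le|w|/3$.

**Lemma 3.** *There is a closed Lebesgue-null set $\mathcal B\subset\mathbb R^2\times\mathbb R^2$ containing every pair $(P,Q)$ such that $w-h(w)P=\lambda Q$ for some $w\in\mathbb R^2$ and $\lambda>0$.*

**Proof.** When $Q_2\ne0$, put $m=P_1-P_2Q_1/Q_2$. Let $\mathcal B$ consist of the pairs for which $Q_2=0$ or $Q_1/Q_2\in\Pi(m)\cup\Pi(-m)$. This set is closed because $\mathcal C$ is compact. It is null by Fubini's theorem, since for fixed $P_2$ and $Q_2\neq0$ the map $(P_1,Q_1)\mapsto(m,Q_1/Q_2)$ is linear and invertible.

Suppose that $w-h(w)P=\lambda Q$ with $Q_2\neq0$. Then $w_2\ne0$. Eliminating $\lambda$ gives $Q_1/Q_2=\xi\pm mF(\xi)$, where $\xi=w_1/w_2$. Hence $(P,Q)\in\mathcal B$. $\square$

**Proof of Theorem 1 (ii)–(iv).** Put $\varrho=3d^{-1/n}$. In all three cases, $\sqrt n\,\varrho\to0$. The unit sphere of $\mathbb R^n$ has a $\varrho$-net with at most $(3/\varrho)^n=d$ points. We use its points $c$ as voxels. Fix $\kappa\in(0,1]$, and set
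$$y_c=Gc-\kappa\,h(c_1,c_2)\,\mathbf 1 .$$
For (iii) and (iv), $G$ is an $n\times n$ matrix of independent standard normal variables, so N3 holds. For (ii), $G=n^{-1/2}\chi O$, where $O$ is a uniform orthogonal matrix and $\chi^2$ is an independent $\chi^2(n)$ variable. Then N2 holds, and each voxel still has Gaussian noise.

*Distributional facts.* Let $s$ be a uniform sign vector, independent of $G$. Let $H$ consist of the first two rows of $G^{-1}$, and put
$$P=H\mathbf 1,\qquad Q=Hs,\qquad S=(HH')^{1/2},\qquad R=\sqrt n/|G^{-1}\mathbf 1| .$$
In case (ii), $S\to I_2$, $R\to1$ and $\|G\|\to1$ in probability. For Gaussian $G$, we have $\|G\|=O_P(\sqrt n)$. Moreover, for every $n$, $R^2$ is $\chi^2(1)$ and $S^{-2}$ is standard Wishart with two degrees of freedom [Muirhead, 1982, Section 3.2].

The law of $H$ is invariant under right multiplication by orthogonal matrices. Hence $S^{-1}H$ is a uniform pair of orthonormal rows, independent of $S$. In cases (ii) and (iii), it follows that $(P,Q)$ converges in law to $(S_\infty Z_1,S_\infty Z_2)$. Here $S_\infty$ is invertible, and $Z_1,Z_2$ are independent $\mathcal N(0,I_2)$ vectors, independent of $S_\infty$. This limit has a density. In case (iv), $(P,Q)$ itself has a density for each fixed $s\ne\pm\mathbf 1$, because $G^{-1}$ has one.

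In all cases, $1/R$, $\|H\|$ and $|P|$ are bounded in probability. By the assumptions on $d$, we can choose a deterministic $\eta$ such that
$$\sqrt n\,\eta\to0\qquad\text{and}\qquad\|G\|\varrho/\eta\to0\ \text{ in probability}.$$

*The observed statistic.* The unit vector $c^*=RG^{-1}\mathbf 1/\sqrt n$ has first two coordinates $RP/\sqrt n$. For a net point $c$ within distance $\varrho$ of $c^*$,
$$y_c=(R-a)\frac{\mathbf 1}{\sqrt n}+G(c-c^*),\qquad 0\le a\le\frac\kappa3\big(R|P|+\sqrt n\,\varrho\big).$$
On $\{\kappa|P|\le1\}$, outside an event of vanishing probability, we thus have $R-a\ge R/2$ and $A(\mathbf 1)<\eta$.

*The flipped statistics.* Suppose that $\angle(y_c,s)\le\eta$ for some $c$. Then $y_c=\lambda(s+e)$ with $\lambda>0$ and $|e|\le\sqrt n\,\eta$. Applying $H$, and writing $w=(c_1,c_2)$, we obtain
$$w-h(w)\,\kappa P=\lambda(Q+He).$$
By Lemma 3, the event $A(s)\le\eta$ therefore implies
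$$\mathrm{dist}\big((\kappa P,Q),\mathcal B\big)\le\sqrt n\,\eta\,\|H\| .$$
The right side tends to zero in probability.

In cases (ii) and (iii), the left side converges in law to an almost surely positive variable. By Markov's inequality, the proportion of $s$ with $A(s)\le\eta$ tends to zero in probability. In case (iv), the left side is almost surely positive for each $s\ne\pm\mathbf 1$, so this proportion is at most $2^{1-n}$ with probability tending to one.

The error probability is therefore at least $\mathbb P[\kappa|P|\le1]-o(1)$. Since $\kappa$ is arbitrary, the result follows. $\square$

In case (iv), the noise has unit variance and the means lie in $[-\kappa/3,0]$, so arbitrarily weak deactivations suffice. The event used, $A(\mathbf 1)<\min_{s\ne\pm\mathbf 1}A(s)$, is open. A small perturbation therefore gives examples with $\Sigma$ positive definite and all means strictly negative.

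## 4 Cluster-level inference

For the cluster size test, the deciding quantity is the cluster-forming threshold. Let $\nu(s)$ be the number of negative entries of $s$, and define
$$\mathcal F=\Big\{s:\ \nu(s)\ge\frac{n\,u^2}{u^2+n-1}\Big\},\qquad\beta=2^{-n}\,\sharp\mathcal F .$$
We write $\Phi$ for the standard normal distribution function.

**Theorem 4 (Limits of the cluster size test).**

*(i) For all $n\ge2$ and $u>0$,*
$$W_1^{\rm cl}(n,u)\le\min\Big\{\alpha+1-\beta,\ \frac{\alpha+3n^{-1/3}}{\beta}\Big\}.$$

*(ii) If $n\to\infty$ and $u-\sqrt n\to z\in(-\infty,+\infty]$, then for $j=1,2,3$,*
$$W_j^{\rm cl}(n,u)\longrightarrow\min\Big\{1,\ \frac{\alpha}{\Phi(-z)}\Big\},$$
*where the limit is one for $z=+\infty$.*

The proof is given in Appendix B.

By (i), the test is asymptotically valid on every search volume when $\sqrt n-u\to\infty$. The bound is also useful at realistic sample sizes. For $n=38$ and $u=3.33$, roughly the Student threshold at $10^{-3}$ uncorrected, the FWER is at most $\alpha+0.0003$.

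By (ii), the limiting worst-case FWER is $2\alpha$ at $u=\sqrt n$. At level $5\%$, it reaches one at $u=\sqrt n+1.645$.

## 5 Conclusion

### 5.1 Main results

Strong control by sign flipping does not extend in general from point hypotheses to one-sided hypotheses, even for i.i.d. Gaussian subjects. Asymptotically, it does extend over a wide range. For the maxT test under rotation-invariant noise, this range ends at $\log d\sim\frac12n\log n$. For the cluster size test, it ends in a window of constant width around $u=\sqrt n$.

### 5.2 Perspectives

Two constants remain undetermined for the maxT test. Under N3, we only locate the critical value of $\log d/(n\log n)$ between $1/2$ and $1$. Under N1, we only locate that of $d^{1/n}$ between $1.8$ and $2$.

Our Gaussian examples use very large search volumes and specially designed covariances. They show what cannot be proved in general, but they are not evidence that the tests fail on typical fMRI data. Whether a smooth stationary Gaussian field can produce a substantial excess of errors is left open, as are the same questions for mixed-effect statistics.

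## Appendix A. Validity of the maxT test

A single Gaussian voxel with zero mean has error probability $2^{-n}\lfloor2^n\alpha\rfloor\to\alpha$. It thus suffices to prove the upper bounds. All estimates below are uniform in the means and in the noise.

### A.1 Reduction to a comparison of two angles

Let $O$ be independent of $E$. Take it uniform on the matrices $D_s$ under N1, and uniform on the orthogonal group under N2. Replace $E$ by $O'E$, which has the same law, and condition on $E$. Put
$$x_k=\frac{\varepsilon_k}{|\varepsilon_k|},\qquad b_k=\frac{\sqrt n\,|\mu_k|}{|\varepsilon_k|},\qquad\theta_s=\frac{Os}{\sqrt n},\qquad\theta=\theta_{\mathbf 1}.$$
The $x_k$ and $b_k$ are now fixed, and $A(s)=\min_k\angle(x_k-b_k\theta,\theta_s)$. We compare this with
$$A_0(s)=\min_k\angle(x_k-b_k\theta_s,\theta_s),$$
which satisfies $A_0(\mathbf 1)=A(\mathbf 1)$.

**Lemma 5.** *Let $s$ be uniform and independent of $O$, and put*
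$$\zeta=\mathbb P\big[A_0(s)<\pi/2\ \text{ and }\ A(s)>A_0(s)\big].$$
*Then the conditional error probability is at most $\alpha+2\sqrt\zeta$.*

**Proof.** Since $OD_\sigma$ has the law of $O$, the law of the array $(A_0(s))_s$ is invariant under multiplication of the index by any sign vector $\sigma$. The proportion $p_0$ of $s$ with $A_0(s)\le A_0(\mathbf 1)$ therefore satisfies $\mathbb P[p_0\le x]\le x$.

We always have $\min\{A(s),A(-s)\}\le\pi/2$. As $\alpha<1/2$, an error forces $A(\mathbf 1)<\pi/2$. It then forces $p_0\le\alpha+\Delta$, where $\Delta$ is the proportion of $s$ for which the event defining $\zeta$ occurs. Finally, $\mathbb P[\Delta>\sqrt\zeta]\le\sqrt\zeta$ by Markov's inequality. $\square$

We must show that $\zeta\to0$. Write $\omega=\theta_s$, and let $k$ be the first voxel attaining $A_0(s)$. Decompose
$$x_k=\cos\phi\;\omega+\sin\phi\;r,\qquad r\perp\omega,\quad|r|=1,\quad\phi\in[0,\pi],$$
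where $k$, $\phi$ and $r$ depend only on $\omega$. Put $b=b_k$ and $\delta=\sqrt{\log n/n}$.

Under either assumption, $\gamma=\langle\theta,\omega\rangle$ and $\langle\theta,r\rangle$ have second moments at most $1/(n-1)$. Discarding an event of vanishing probability, we assume that both are at most $\delta$ in absolute value. We also assume $A_0(s)<\pi/2$, which means $b<\cos\phi$.

The events retained below will ensure that $\phi>0$. We may then define
$$X=\cot\phi,\qquad B=\frac b{\sin\phi},\qquad\tau=X-B=\cot A_0(s)>0 .$$
The vector $(x_k-b\theta)/\sin\phi$ has component at least $X-B\delta>0$ along $\omega$. Its orthogonal part has squared norm at most $1+B^2+2B\delta$. Since $X^2-\tau^2=B(X+\tau)$, the same voxel $k$ gives $A(s)\le A_0(s)$ as soon as
$$\tau^2B+2\delta X+2\delta\tau^2\le X+\tau.\tag{1}$$

### A.2 Proof of the first assertion of Proposition 2

The function $v\mapsto\log\cosh\sqrt v$ is concave. For a unit vector $x$ and a uniform sign vector $\sqrt n\,\omega$, Chernoff's bound therefore gives
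$$\mathbb P[\langle x,\omega\rangle\ge c]\le e^{-nI(c)},\qquad I(c)=\tfrac{1+c}2\log(1+c)+\tfrac{1-c}2\log(1-c).$$
Now $e^{I(0.957)}>1.802$. By a union bound over the voxels, with probability tending to one we have $\cos\phi<0.957$, and hence $X<3.3$.

The inequality $\tau^2(X-\tau)\ge X+\tau$ would require $\tau>1$ and $X\ge\tau(\tau^2+1)/(\tau^2-1)$. The last expression is smallest at $\tau^2=2+\sqrt5$, where it equals $\big((1+\sqrt5)/2\big)^{5/2}>3.33$.

Thus the ratio $\tau^2B/(X+\tau)$, extended by zero at the origin, is continuous and smaller than one on the compact set $0\le\tau\le X\le3.3$. It is bounded away from one there, so (1) holds for large $n$. $\square$

### A.3 Proof of Theorem 1 (i)

When (1) fails, we must find another voxel. We use the following form of the argument in [Schechtman, 1989].

**Lemma 6.** *Let $n\ge4$, and let $f$ be 1-Lipschitz for the angular distance on the unit sphere of $\mathbb R^n$. If $(\omega,\omega')$ is uniform among pairs of unit vectors at angle $\psi\in(0,\pi/2]$, then for $\lambda>0$,*
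$$\mathbb P[f(\omega')-f(\omega)>\lambda\psi]\le e^{-(n-3)\lambda^2/2}.$$

**Proof.** Write the two vectors as $\cos(\psi/2)\,m\pm\sin(\psi/2)\,w$, where, given $m$, the vector $w$ is uniform on the unit sphere of $m^\perp$. The difference is an odd, $\psi$-Lipschitz function of $w$, so it has median zero. The bound is Lévy's inequality on that sphere [Milman and Schechtman, 1986, Chapter 2]. $\square$

*Two events of high probability.* A cap of angular radius $\phi_0\le\pi/2$ has measure at most $\sin^{n-1}\phi_0$. Our assumption says that $\delta d^{1/n}\to0$, so $d(80\delta)^{n-1}\to0$. We may therefore assume
$$\sin\phi\ge80\delta.\tag{2}$$

Next, write $\theta=\gamma\omega+\sqrt{1-\gamma^2}\,v$. Given $s\neq\pm\mathbf 1$, the number $\gamma$ is fixed and $(\omega,v)$ is a uniform orthonormal pair. For $1\le j<n^2$, define a class of voxels, an acute angle and a direction by
$$I_j=\{l:\ j\le n^2b_l<j+1\},\qquad\sin\psi_j=\frac j{n^2}\sqrt{1-\gamma^2},\qquad\omega_j=\cos\psi_j\,\omega+\sin\psi_j\,v .$$
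Apply Lemma 6 with $\lambda=3\delta$ to $f_j=\min_{l\in I_j}\angle(x_l,\cdot)$, for each nonempty class. By a union bound, with probability tending to one,
$$f_j(\omega_j)\le f_j(\omega)+3\delta\psi_j\quad\text{for all such }j.\tag{3}$$

*First case: $\tau^2B\le(X+\tau)/2$.* By (2), both $\delta$ and $\delta\tau$ are at most $1/80$. Hence (1) holds.

*Second case: $\tau^2B>(X+\tau)/2=\tau+B/2$.* Then $\tau^2>1/2$ and $\tau B>1$. It follows that $X=\tau+B>2$, that is, $\tan\phi<1/2$. It also follows that
$$b>\sin\phi/\tau\ge\sin^2\phi\ge1/n .$$

Let $I_j$ be the class containing $k$, and put $\psi=\psi_j$. We have $\sin\psi\le b$, so $\psi\le2b$. By (3), there are a voxel $l\in I_j$ and a unit vector $x$ such that
$$\angle(x,\omega_j)\le\phi,\qquad|x_l-x|\le6\delta b .$$
Moreover, $|b_l\theta-\sin\psi\,v|\le n^{-2}+b|\gamma|\le2\delta b$. Thus $x_l-b_l\theta$ lies within distance $8\delta b$ of $x-\sin\psi\,v$.

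We now bound the two components of $x-\sin\psi\,v$. Put $q=\cos\phi-b=\tau\sin\phi$. The component along $\omega$ is at least
$$\cos(\phi+\psi)\ge\cos\phi\sqrt{1-b^2}-b\sin\phi\ge q\Big(1+\frac{b\cos\phi}{1+\sin\phi}\Big)\ge q\Big(1+\frac b2\Big).$$
The middle inequality uses $1-\sqrt{1-b^2}\le b^2/(1+\sin\phi)$, which holds because $b<\cos\phi$.

Decomposing $x$ along $\omega_j$ and its orthogonal complement shows that the part orthogonal to $\omega$ has norm at most
$$b(1-\cos\phi)+\sin\phi=\sin\phi\,\big(1+b\tan(\phi/2)\big)\le\sin\phi\,\Big(1+\frac b4\Big).$$
Consequently,
$$\cot\angle(x_l-b_l\theta,\omega)\ge\frac{q(1+b/2)-8\delta b}{\sin\phi\,(1+b/4)+8\delta b}\ge\tau .$$
The last inequality is equivalent to $\sin\phi\ge32\delta(1+1/\tau)$, which follows from (2) and $\tau^2>1/2$.

In both cases $A(s)\le A_0(s)$. Hence $\zeta\to0$, and Lemma 5 concludes the proof. $\square$

## Appendix B. Worst-case error rate of the cluster size test

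Define $\vartheta\in(0,\pi/2)$ by $\cot\vartheta=u/\sqrt{n-1}$. The suprathreshold vectors form the open convex cone
$$\mathcal T=\{y:\ \angle(y,\mathbf 1)<\vartheta\}.$$
For $s\ne\mathbf 1$, we have $\cos^2\angle(\mathbf 1-s,\mathbf 1)=\nu(s)/n$. Therefore
$$\mathbf 1-s\in\overline{\mathcal T}\iff s\in\mathcal F\cup\{\mathbf 1\}.\tag{4}$$

### B.1 Proof of Theorem 4 (i)

Replace $E$ by $D_\sigma E$, where $\sigma$ is an independent uniform sign vector, and condition on $E$. Let $Z(\sigma)$ be the largest observed cluster size. Writing $s\sigma$ for the coordinatewise product, the flipped data are
$$D_sy_k=(D_{s\sigma}\varepsilon_k+\mu_k\mathbf 1)+|\mu_k|(\mathbf 1-s).$$
Since $\mathcal T+\overline{\mathcal T}\subset\mathcal T$, (4) gives $L(s)\ge Z(s\sigma)$ for every $s\in\mathcal F$. Let $\mathcal A$ be the set of $\sigma$ that lead to an error, and put $f=2^{-n}\sharp\mathcal A$. For $\sigma\in\mathcal A$,
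$$2^{-n}\,\sharp\{s\in\mathcal F:\ Z(s\sigma)\ge Z(\sigma)\}\le\alpha.\tag{5}$$
Applying (5) to the element of $\mathcal A$ with the smallest value of $Z$ gives $f\le\alpha+1-\beta$.

For the second bound, we first show that every nonconstant Walsh coefficient of $1_{\mathcal F}$ is at most $n^{-1/2}$ in absolute value. At each degree from $1$ to $n-1$, there are at least $n$ equal coefficients, so this follows from Parseval's identity. At degree $n$, the alternating binomial sum has absolute value $2^{-n}\binom{n-1}{i}\le n^{-1/2}$, for some $i$.

Choose a multiple $\delta$ of $2^{-n}$ in $[n^{-1/3},2n^{-1/3}]$. The bound is immediate if $f\le\delta$. Otherwise, let $\mathcal A'$ consist of the $2^n\delta$ elements of $\mathcal A$ with the smallest values of $Z$, and put $\mathcal A''=\mathcal A\setminus\mathcal A'$. By (5), the Walsh expansion and the Cauchy–Schwarz inequality,
$$\alpha\delta\ge\mathbb P[\sigma\in\mathcal A',\ s\in\mathcal F,\ s\sigma\in\mathcal A'']\ge\beta\delta(f-\delta)-\sqrt{\delta/n},$$
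for independent uniform $\sigma$ and $s$. Hence $\beta f\le\alpha+3n^{-1/3}$. $\square$

### B.2 Proof of Theorem 4 (ii)

By the central limit theorem, $\beta\to\Phi(-z)$, so the upper bound follows from (i). It remains to construct Gaussian examples. A *block* will be a finite collection of voxels. We call it *lit at $s$* if $D_sy_k\in\mathcal T$ for all its voxels.

**Lemma 7.** *For all $n\ge2$ and $u>0$, there are finitely many blocks of null voxels, jointly satisfying N3, such that with probability at least $1-1/n$:*

- *some block is lit at $\mathbf 1$;*
- *no block is lit at any $s\notin\mathcal F\cup\{\mathbf 1\}$.*

**Proof.** For $\epsilon\in(0,1)$ and $p\ge n$, let $\mathcal U$ be the compact set of $n\times p$ matrices $U$ with $\|UU'-I\|\le\epsilon$. For $V\in\mathcal U$, put
$$K_V=\{(c,a)\in\mathbb R^p\times[0,\infty):\ Vc-a\mathbf 1\in\mathcal T\}.$$
We claim that $\epsilon$ can be chosen, independently of $p$, with the following property. For all $U,V\in\mathcal U$ and $s\notin\mathcal F\cup\{\mathbf 1\}$, some $(c,a)\in K_V$ satisfies $Uc-as\notin\overline{\mathcal T}$.

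Suppose that this fails for some $U,V,s$. Since $\overline{\mathcal T}$ contains no line, $\ker V\subset\ker U$. Hence $U=MV$ for an $n\times n$ matrix $M$. Taking $a=0$ and then $a=1$, we get
$$M\overline{\mathcal T}\subset\overline{\mathcal T},\qquad M\mathbf 1-s\in\overline{\mathcal T}.$$
Suppose that failures occur along a sequence $\epsilon\to0$. Since $UU'=MVV'M'$, a subsequence of the matrices $M$, with $s$ fixed, converges to an orthogonal matrix with the same two properties. An orthogonal matrix mapping $\overline{\mathcal T}$ into itself fixes $\mathbf 1$. This contradicts (4), and proves the claim.

Fix such an $\epsilon$. Let $G$ be an $n\times p$ matrix of independent $\mathcal N(0,1/p)$ variables, with $p$ so large that $\mathbb P[G\in\mathcal U]\ge1-1/n$. To each pair $(c,a)$, associate a voxel with data $Gc-a\mathbf 1$.

The condition $Uc-as\notin\overline{\mathcal T}$ is open in $U$. By compactness, for each $V$ a finite nonempty subset of $K_V$ supplies a suitable pair for all $U$ and $s$. Take this subset as a block. If $G\in\mathcal U$, then $D_sG\in\mathcal U$, so the block is not lit at any $s\notin\mathcal F\cup\{\mathbf 1\}$.

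The block is lit at $\mathbf 1$ for all $G$ in a neighbourhood of $V$. Finitely many such neighbourhoods cover $\mathcal U$, and we keep the corresponding blocks. $\square$

By repeating voxels, we give all blocks the same size.

*The case $z=+\infty$.* Place the blocks on mutually non-adjacent segments of $\mathbb Z^3$. With probability tending to one, a whole segment is suprathreshold, and the proportion of sign vectors that give a cluster of this size is at most $\beta+2^{-n}\to0$. The segment is then rejected.

*The case of finite $z$.* Fix $0<g<\min\{1,\alpha/\Phi(-z)\}$. Introduce $J$ further voxels with zero mean and independent standard Gaussian noise. Say that the *gate is open at $s$* if at least one of them is suprathreshold after flipping by $s$.

Since $\vartheta\to\pi/4$, one such voxel is suprathreshold with probability $m_n=2^{-n/2+o(n)}$. Choose $J$ so that $(1-m_n)^J\to1-g$.

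If $\angle(s,s')\ge\pi/3$, the caps of radius $\vartheta$ around $s$ and $s'$ intersect inside a cap whose radius has cosine $\cos\vartheta/\cos(\pi/6)$. That cap has measure at most $3^{-n/2+o(n)}=o(m_n)$. The probability that the gate is closed at both $s$ and $s'$ therefore tends to $(1-g)^2$, uniformly over such pairs. All but a vanishing proportion of pairs are of this kind. Chebyshev's inequality gives
$$2^{-n}\,\sharp\{s\in\mathcal F:\ \text{the gate is open at }s\}\longrightarrow g\,\Phi(-z)<\alpha\tag{6}$$
in probability.

For each block and each gate voxel, form a segment consisting of a copy of the block followed by a copy of that voxel. Place these segments, all of equal length, so that no two are adjacent. A whole segment is suprathreshold at $s$ exactly when some block is lit and the gate is open.

At $s=\mathbf 1$, this happens with probability tending to $g$. By Lemma 7 and (6), the segment is then rejected, outside an event of vanishing probability. Hence $\liminf W_3^{\rm cl}(n,u)\ge g$. Since $g$ is arbitrary and $W_3^{\rm cl}\le W_2^{\rm cl}\le W_1^{\rm cl}$, the theorem follows. $\square$
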